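# A BREGMAN EXTRAGRADIENT-LIKE ALGORITHM FOR WEAK MINTY VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS IN BANACH SPACES, WITH A SHARP CIRCULATION BOUND

Claude

*Autonomous unpublished manuscript*

In this paper, we replace pseudomonotonicity by a weak Minty condition in a theorem of Ceng, Yao and Yin on two variational inequalities and a common fixed point problem in smooth, $p$-uniformly convex Banach spaces. We assume that some common fixed point satisfies the weak Minty inequality with constant $\rho$ for both operators. If $\rho=0$, the operators need only be continuous. If $\rho>0$, they are uniformly continuous on bounded sets and $\kappa$-nearly potential, which means a bound on their circulation together with a one-sided growth condition. We require $\rho\kappa<1/4$, or $\rho\kappa<1/2$ in Hilbert spaces, and no Lipschitz condition. A modified algorithm, which retains its cutting half-spaces, then converges in norm to a common solution. Neither constant can be increased: beyond them, in a suitable nonseparable space, no deterministic method based on operator values converges for all such problems, even weakly.

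**Keywords:** Bregman extragradient-like method, weak Minty condition, variational inequality, fixed point, circulation.

**MSC2020:** 47H05, 47H10, 47J25, 65K15.

## 1. Introduction

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$. The variational inequality problem (VIP) asks for $z\in C$ with

$$\langle Az,v-z\rangle\ge0,\quad\forall v\in C.\tag{1}$$

We write $\mathrm{VI}(C,A)$ for its solution set and $N_C(y)$ for the normal cone of $C$ at $y$. Given $\rho\ge0$, let $M_\rho(C,A)$ be the set of $z\in C$ satisfying the *weak Minty inequality*

$$\langle a,y-z\rangle\ge-\rho\|a\|^2,\quad\forall y\in C,\ a\in Ay+N_C(y).\tag{2}$$

The elements of $M_0(C,A)$ are the Minty points. If $A$ is pseudomonotone, every solution is a Minty point.

Iusem and Nasri [12] carried the extragradient method of Korpelevich [13] over to Banach spaces. Ceng, Yao and Yin [8, Theorem 3.1] combined two pseudomonotone VIPs with the common fixed point problem (CFPP) of a Bregman relatively asymptotically nonexpansive mapping $S$ and finitely many Bregman relatively nonexpansive mappings. They obtained weak convergence in $p$-uniformly convex, uniformly smooth spaces with a weakly sequentially continuous duality mapping, provided the iterates are bounded and $S^{n+1}v_n-S^nv_n\to0$ along an auxiliary sequence. Ceng et al. [6, 7] gave strongly convergent methods for such problems, again with pseudomonotone operators. In Euclidean spaces, Ye and He [20] and Burachik and Díaz Millán [5] showed that a Minty point is enough.

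Condition (2) reaches beyond Minty points. Diakonikolas et al. [9] introduced it and treated $L$-Lipschitz operators on Euclidean spaces when $\rho L<1/8$, in the present normalization; they also considered $\ell^p$ norms. Pethick et al. [15] allowed constraints and reached $\rho L<1/2$. Fan et al. [10] enlarged the range by taking several exploratory steps. Alacaoglu et al. [1] reached $\rho L<1$, the widest range known to us, by approximating the resolvent in an inner loop. In these results the admissible $\rho$ tends to zero as $L$ grows, so they do not apply to the merely uniformly continuous operators of [8].

In this paper, we show that the Lipschitz constant can be replaced by a constant $\kappa$ that controls the circulation of $A$ and its one-sided growth. For example, $A$ may be a $\kappa$-Lipschitz operator plus the gradient of a nonconvex function that is bounded below. For operators that are uniformly continuous on bounded sets, Theorem 3.1 gives norm convergence for the problem of [8] when $\rho\kappa<1/4$, in every smooth $p$-uniformly convex space. In Hilbert spaces $\rho\kappa<1/2$ suffices. Theorem 3.2 shows that $1/4$ is optimal over the class of spaces in [8], and that $1/2$ is optimal over Hilbert spaces. To our knowledge, this range and its optimality are new.

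The same algorithm covers the pseudomonotone setting of [8] and the Hilbert space range $\rho L<1$ of [1]. It differs from the algorithm of [8] and stores a growing number of half-spaces. Its outer iteration is the shrinking projection technique [4, 18]. Its cuts follow [15, 17, 19], and inner loops for (2) appear in [1, 10]. The separation of potential and rotational effects is familiar from games and minimax problems [2, 11].

## 2. Preliminaries

From now on $E$ is smooth and $p$-uniformly convex, with $2\le p<\infty$. Let $J_E^p$ be the Gâteaux derivative of $f_p=\|\cdot\|^p/p$, and put $J=J_E^2$. Thus $J$ is homogeneous and $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. The Bregman distance is

$$D(x,y)=f_p(x)-f_p(y)-\langle J_E^py,x-y\rangle.$$

It satisfies

$$D(v,y)=D(v,x)+D(x,y)+\langle J_E^px-J_E^py,v-x\rangle,\tag{3}$$

so $v\mapsto D(v,y)-D(v,x)$ is continuous and affine. Moreover (see [16]), there is $\tau>0$ such that

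$$\tau\|x-y\|^p\le D(x,y)\le\langle J_E^px-J_E^py,x-y\rangle,\quad\forall x,y\in E.\tag{4}$$

Let $S:C\to C$. We write $z\in\widehat{\mathrm{Fix}}(S)$ if $u_n\rightharpoonup z$ and $u_n-Su_n\to0$ for some $\{u_n\}\subset C$. The mapping $S$ is *Bregman relatively asymptotically nonexpansive* if $\mathrm{Fix}(S)=\widehat{\mathrm{Fix}}(S)\ne\emptyset$ and, for some nonnegative $\theta_n\to0$,

$$D(z,S^nx)\le(1+\theta_n)D(z,x),\quad\forall z\in\mathrm{Fix}(S),\ x\in C,\ n\ge1.$$

It is *Bregman relatively nonexpansive* if one can take $\theta_n\equiv0$.

An operator $A$ is *pseudomonotone* on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. We shall use the elementary fact that a uniformly continuous mapping on a bounded convex set is bounded.

**Lemma 2.1.** *Let $A:C\to E^*$ be continuous and $\bar x\in C\setminus\mathrm{VI}(C,A)$. There is $\eta>0$ such that $\|a\|+\|y-\bar x\|\ge2\eta$ for all $y\in C$ and $a\in Ay+N_C(y)$.*

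*Proof.* Otherwise there are $y_n\to\bar x$ and $a_n\in Ay_n+N_C(y_n)$ with $a_n\to0$. For $v\in C$ we have $\langle Ay_n,v-y_n\rangle\ge\langle a_n,v-y_n\rangle$. In the limit, $\bar x$ satisfies (1), a contradiction. □

For continuous $A$ and $x,y\in C$, put

$$\int_x^yA:=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt.$$

**Definition 2.1.** A continuous operator $A:C\to E^*$ is *$\kappa$-nearly potential* if

$$\Big|\int_x^yA+\int_y^wA+\int_w^xA\Big|\le\kappa\|y-x\|\,\|w-x\|,\quad\forall x,y,w\in C,\tag{5}$$

and there are $x_*\in C$ and $b\ge0$ such that

$$\int_{x_*}^yA\ge-\frac\kappa2\|y-x_*\|^2-b(1+\|y-x_*\|),\quad\forall y\in C.\tag{6}$$

The sum in (5) is the *circulation* of $A$ around the triangle $(x,y,w)$. Any of the three vertices may play the role of $x$ in the bound. Condition (6) is automatic if $A$ is bounded on $C$.

**Lemma 2.2.** *Let $\phi:E\to\mathbb R$ be continuously differentiable and bounded below on $C$, and let $B:C\to E^*$ be $\kappa$-Lipschitz. Then $\nabla\phi+B$ is $\kappa$-nearly potential.*

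*Proof.* Since $\int_x^y\nabla\phi=\phi(y)-\phi(x)$, it suffices to consider $B$. The estimate

$$\int_{x_*}^yB\ge-\|Bx_*\|\|y-x_*\|-\frac\kappa2\|y-x_*\|^2$$

gives (6). For (5), put $u=y-x$, $v=w-x$ and $\Delta=\{(s,t):s,t\ge0,\ s+t\le1\}$. The functions $P=\langle B(x+su+tv),u\rangle$ and $Q=\langle B(x+su+tv),v\rangle$ are Lipschitz on $\Delta$. By Green's formula the circulation is $\iint_\Delta(\partial_sQ-\partial_tP)$. Each of these derivatives is at most $\kappa\|u\|\|v\|$ in absolute value, and $\Delta$ has area $1/2$. □

The same calculation proves (5) for a $C^1$ operator whose derivative has skew-symmetric part of norm at most $\kappa$. For a smooth minimax problem in Hilbert spaces, this restricts only the mixed second derivative.

**Example 2.1.** In the Euclidean plane, let $C=\mathbb R^2$, $M>4$ and

$$\phi(u,v)=\tfrac12u^2+\tfrac M2(v-\sin u)^2,\qquad A(u,v)=\nabla\phi(u,v)+\tfrac1{20}(-v,u).$$

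The identities $u=\phi_u+\phi_v\cos u$ and $v=\sin u+\phi_v/M$ give $\|y\|\le3\|\nabla\phi(y)\|$, hence $\|y\|\le4\|Ay\|$. Thus $0$ is the only solution, and it satisfies (2) with $\rho=4$. Lemma 2.2 applies with $\kappa=1/20$, so $\rho\kappa=1/5$. At $y=(\pi,-\pi/2)$ we have $\langle Ay,y\rangle=\pi^2(1-M/4)<0$, so the solution is not a Minty point. Since $\phi_{uu}$ is unbounded, $A$ is not Lipschitz either.

## 3. Main results

We work under the following conditions.

**(C1)** $S_0=S:C\to C$ is Bregman relatively asymptotically nonexpansive with sequence $\{\theta_n\}$.

**(C2)** $S_1,\dots,S_N:C\to C$ are Bregman relatively nonexpansive.

**(C3)** For $i=1,2$, the operator $A_i:C\to E^*$ is continuous, $0\le\rho_i\le\sigma_i$, $\lambda_i>0$, and one of the following holds:

- (a) $\sigma_i=0$.
- (b) $\lambda_i=2\sigma_i$, and $A_i$ is uniformly continuous on bounded subsets of $C$ and $\kappa_i$-nearly potential. Either $\sigma_i\kappa_i<1/4$, or $E$ is a Hilbert space and $\sigma_i\kappa_i<1/2$.
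- (c) $E$ is a Hilbert space, $A_i$ is $L_i$-Lipschitz, and $\sigma_i<\lambda_i<1/L_i$.

**(C4)** $\Omega_\rho:=\bigcap_{i=1}^2M_{\rho_i}(C,A_i)\cap\bigcap_{j=0}^N\mathrm{Fix}(S_j)\ne\emptyset$.

We seek a point of

$$\Omega:=\bigcap_{i=1}^2\mathrm{VI}(C,A_i)\cap\bigcap_{j=0}^N\mathrm{Fix}(S_j).$$

Case (b) is the new one. When $\rho_i>0$ we may take $\sigma_i=\rho_i$ there, and then the algorithm needs neither $\kappa_i$ nor a modulus of continuity. We drop the index $i$ when discussing one operator.

**Procedure 3.1** (search at $x\in C$). For $h=\frac12,\frac14,\frac18,\dots$, perform the following *trial*. Put $y_0=x$ and, for $k=0,\dots,h^{-2}-1$, compute

$$\begin{aligned}
y_k'&=(1-h)y_k+hx,&
y_{k+1}&=\operatorname*{argmin}_{y\in C}\Big\{\langle Ay_k,y\rangle+\frac{\|y-y_k'\|^2}{2\lambda h}\Big\},\\
d_k&=(y_{k+1}-y_k')/h,&
a_{k+1}&=Ay_{k+1}-Ay_k-\lambda^{-1}Jd_k.
\end{aligned}\tag{7}$$

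Stop and return the first pair $(y,a)=(y_{k+1},a_{k+1})$ for which

$$\langle a,x-y\rangle-\sigma\|a\|^2\ge h^2\big(\|a\|^2+\|y-x\|^2\big).\tag{8}$$

A trial *fails* if none of its pairs satisfies (8).

The optimality condition in (7) is $-Ay_k-\lambda^{-1}Jd_k\in N_C(y_{k+1})$. This inclusion, and the result of testing it with $y_k'\in C$, give

$$a_{k+1}\in Ay_{k+1}+N_C(y_{k+1}),\qquad\|d_k\|\le\lambda\|Ay_k\|.\tag{9}$$

**Algorithm 3.1.** Choose $x_0=x_1\in C$ and $\alpha\ge0$. Put $\xi_1=0$ and $K_1=\{(v,\xi)\in C\times\mathbb R:D(v,x_0)\le\xi\}$. Let $[n]\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$. For $n\ge1$, proceed as follows.

**Step 1.** Choose $g_n\in C$ with $\|g_n-x_n\|\le\alpha\|x_n-x_{n-1}\|$. For instance, take the metric projection onto $C$ of $x_n+\epsilon_n(x_n-x_{n-1})$, where $|\epsilon_n|\le\alpha/2$.

**Step 2.** For $i=1,2$, apply Procedure 3.1 to $A_i$ at $g_n$. Let $(y_{n,i},a_{n,i})$ be the returned pair and $h_{n,i}$ the step of the successful trial.

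**Step 3.** Let $K_{n+1}$ consist of those $(v,\xi)\in K_n$ for which

$$\langle a_{n,i},v-y_{n,i}\rangle\le\rho_i\|a_{n,i}\|^2,\quad i=1,2,\tag{10}$$

$$D(v,S_{[n]}g_n)\le D(v,g_n),\tag{11}$$

$$D(v,S^lg_n)-D(v,g_n)\le\theta_l\big[\xi+D(v,g_n)-D(v,x_0)\big],\quad l=n,n+1.\tag{12}$$

**Step 4.** Let $(x_{n+1},\xi_{n+1})$ minimize $D(v,x_0)+\xi$ over $K_{n+1}$.

By (3), all the inequalities in Step 3 are affine in $(v,\xi)$. This is the purpose of $\xi$: a set of the form $\{v:D(v,w)\le(1+\theta)D(v,g)\}$, as used in [8], need not be convex when $\theta>0$.

The next lemma is the main step. Its proof uses the radial primitive of $A$ from the Poincaré lemma as a Lyapunov function.

**Lemma 3.1.** *Assume case (b) or (c), and let $Y\subset C$ be bounded. There is a function $e(h)$, tending to $0$ as $h\to0$, with the following property. If $x\in Y$ and the trial with step $h$ fails, then one of its pairs satisfies*

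$$\|a_k\|^2+\|y_k-x\|^2\le e(h).$$

*If $A$ is Lipschitz on bounded sets, $e(h)$ may be taken to be a constant multiple of $h$.*

*Proof.* Consider case (b). Put $c=1/(4\sigma)$, so that $1/\lambda=2c$. Let $\chi=2c$ if $E$ is a Hilbert space, and $\chi=c$ otherwise. Then $\chi>\kappa$. For $x\in Y$ define

$$V(y)=\int_x^yA+\frac\chi2\|y-x\|^2,\quad y\in C.$$

By (5),

$$\int_x^yA\ge\int_x^{x_*}A+\int_{x_*}^yA-\kappa\|x-x_*\|\|y-x_*\|.$$

With (6), this gives $V(y)\ge\frac{\chi-\kappa}2\|y-x\|^2-b'(1+\|y-x\|)$, where $b'$ is independent of $x\in Y$. Hence there is $R>0$, independent of $x\in Y$, such that

$$V\ge-R\ \text{ on }C,\qquad V(y)\le0\ \Rightarrow\ \|y-x\|\le R.\tag{13}$$

Suppose the trial fails, and fix $k<h^{-2}$ with $V(y_k)\le0$. Write $y=y_k$, $y'=y_k'$, $y^+=y_{k+1}$, $a=a_{k+1}$, $d=d_k$ and $u=y-x$. Then

$$y^+-y=h(d-u),\qquad y^+-x=(1-h)u+hd.\tag{14}$$

By (13) and (9), $u$ and $d$ are bounded independently of $x,k,h$. So the points just introduced lie in a fixed bounded convex subset of $C$. Let $\omega$ be the modulus of continuity of $A$ on that set. We write $O_h$ for any quantity of norm at most $M(h+\omega(Mh))$, with $M$ independent of $x,k,h$.

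From (7) and (14) we have $a=-2cJd+O_h$. Since (8) fails and $4\sigma c^2=c$,

$$2c\langle Jd,u\rangle-c\|d\|^2\le O_h.$$

By (9), $\langle Ay^+,y^+-y\rangle\le\langle a,y^+-y\rangle$. Consequently,

$$\int_y^{y^+}A\le h\big(-2c\|d\|^2+2c\langle Jd,u\rangle+O_h\big)\le h\big(-c\|d\|^2+O_h\big).\tag{15}$$

Suppose first that $\chi=c$. Since $y'\in[x,y]$, the circulation around $(x,y,y^+)$ is the sum of those around $(x,y',y^+)$ and $(y',y,y^+)$. Apply (5) to both triangles at the vertex $y'$. The absolute value of the sum is at most

$$\kappa\big(\|x-y'\|+\|y-y'\|\big)\|y^+-y'\|=\kappa h\|u\|\|d\|.$$

By (14) and convexity, $\|y^+-x\|^2\le(1-h)\|u\|^2+h\|d\|^2$. Combining these estimates with (15), we get

$$\begin{aligned}
\frac{V(y^+)-V(y)}h&\le-c\|d\|^2+\kappa\|u\|\|d\|+\frac c2\big(\|d\|^2-\|u\|^2\big)+O_h\\
&\le-\frac{c-\kappa}2\big(\|u\|^2+\|d\|^2\big)+O_h.
\end{aligned}$$

In a Hilbert space, apply (5) directly to $(x,y,y^+)$ at the vertex $y$, and expand $\|y^+-x\|^2$. This gives

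$$\begin{aligned}
\frac{V(y^+)-V(y)}h&\le-c\|d\|^2+\kappa\|u\|\|d-u\|+2c\langle u,d-u\rangle+O_h\\
&=-c\|d-u\|^2-c\|u\|^2+\kappa\|u\|\|d-u\|+O_h\\
&\le-\frac{2c-\kappa}2\big(\|u\|^2+\|d-u\|^2\big)+O_h.
\end{aligned}$$

Now $\|u\|^2+\|d\|^2\le3(\|u\|^2+\|d-u\|^2)$ and $\|a\|^2+\|y^+-x\|^2=4c^2\|d\|^2+\|u\|^2+O_h$. So in both situations there are $\nu>0$ and $e_1(h)=M(h+\omega(Mh))$, independent of $x$ and $k$, such that $V(y_k)\le0$ implies

$$V(y_{k+1})-V(y_k)\le h\big[e_1(h)-\nu\big(\|a_{k+1}\|^2+\|y_{k+1}-x\|^2\big)\big].\tag{16}$$

Put $e(h)=(e_1(h)+2Rh)/\nu$, and suppose no pair satisfies the asserted bound. Starting from $V(y_0)=0$, induction in (16) gives $V(y_k)\le-2Rh^2k$ for all $k\le h^{-2}$. For $k=h^{-2}$ this contradicts (13).

In case (c), put $\beta=1-\lambda L>0$. Here $y_{k+1}=P_C((1-h)y_k+hx-\lambda hAy_k)$, where $P_C$ is the metric projection. Therefore

$$\|y_{k+1}-y_k\|\le(1-\beta h)^k\,h\lambda\|Ax\|.$$

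It follows that the $y_k$ are bounded uniformly in $x\in Y$ and $h$, and that $\|y_k-y_{k-1}\|=O(h^2)$ for $k=h^{-2}$. For this $k$, (7) gives $x-y_k=\lambda a_k+O(h)$. Failure of (8) now yields $(\lambda-\sigma)\|a_k\|^2\le O(h)$, and hence $\|a_k\|^2+\|y_k-x\|^2=O(h)$. □

**Lemma 3.2.** *Under (C3), Procedure 3.1 terminates at every $x\in C$. If $\bar x\in C\setminus\mathrm{VI}(C,A)$, the step of the successful trial is bounded away from zero for $x\in C$ near $\bar x$.*

*Proof.* If $x$ is a solution, then $y_1=x$ and $a_1=0$, so (8) holds at once. Let $\bar x$ be a nonsolution, and take $\eta$ from Lemma 2.1. It suffices to find a neighborhood of $\bar x$ and $h_0>0$ such that every trial with $h\le h_0$ succeeds throughout that neighborhood.

In cases (b) and (c), let $\|x-\bar x\|\le\eta$. By (9), every pair satisfies $\|a_k\|+\|y_k-x\|\ge\eta$. By Lemma 3.1, no trial with $e(h)<\eta^2/2$ can fail.

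In case (a), choose $r\in(0,\eta]$ such that $\|Ay-A\bar x\|\le\eta/8$ whenever $y\in C$ and $\|y-\bar x\|\le r$. Let $\|x-\bar x\|\le r/2$. By (9), $\|y_1-x\|\le r/2$ for small $h$, uniformly in $x$. Then $\|a_1\|\ge\eta$ and $\|Ay_1-Ax\|\le\|a_1\|/4$. Hence $\delta:=\|d_0\|/\lambda$ satisfies $\|a_1\|\le4\delta/3$ and $\|Ay_1-Ax\|\le\delta/3$. Thus

$$\langle a_1,x-y_1\rangle=-h\langle a_1,d_0\rangle\ge\tfrac23\lambda h\delta^2.$$

The right side of (8) is at most $h^2(2+\lambda^2)\delta^2$, so (8) holds for small $h$. □

We can now prove norm convergence.

**Theorem 3.1.** *Let $E$ be a smooth, $p$-uniformly convex Banach space, and assume (C1)–(C4). Then Algorithm 3.1 is well defined and $\{x_n\}$ converges in norm to a point $\bar x\in\Omega$. Moreover, $D(\bar x,x_0)\le D(z,x_0)$ for every $z\in\Omega_\rho$.*

*Proof.* Step 2 terminates by Lemma 3.2. Let $z\in\Omega_\rho$. The pair $(z,D(z,x_0))$ satisfies (10) by (2) and (9). It satisfies (11) and (12) by (C2) and (C1). Thus every $K_n$ is a closed convex set containing this pair. The objective in Step 4 is continuous, convex and coercive on $K_1$, so it attains its minimum by reflexivity. The minimizer is unique because $D(\cdot,x_0)$ is strictly convex.

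Put $\Lambda_n=D(x_n,x_0)+\xi_n$. Since the sets $K_n$ decrease,

$$2D(x_n,x_0)\le\Lambda_n\le\Lambda_{n+1}\le2D(z,x_0).\tag{17}$$

For $m\ge n$ we have $(x_m,\xi_m)\in K_n$, and optimality of $(x_n,\xi_n)$ gives

$$\langle J_E^px_n-J_E^px_0,x_m-x_n\rangle+\xi_m-\xi_n\ge0.$$

By (3) and (4),

$$\tau\|x_m-x_n\|^p\le D(x_m,x_n)\le\Lambda_m-\Lambda_n.\tag{18}$$

So $\{x_n\}$ is Cauchy. Let $\bar x\in C$ be its limit. Then $D(\bar x,x_0)\le D(z,x_0)$ by (17). Also $g_n\to\bar x$, and $D(x_{n+1},g_n)\to0$ by (4).

We next show that $\bar x$ is a common fixed point. Taking $v=x_{n+1}$ in (11) and using (4), we get $S_{[n]}g_n\to\bar x$. Along the subsequence where $[n]=j$, this shows that $\bar x\in\widehat{\mathrm{Fix}}(S_j)=\mathrm{Fix}(S_j)$. Similarly, (12) and (17) give

$$D(x_{n+1},S^lg_n)\le(1+\theta_l)D(x_{n+1},g_n)+2\theta_lD(z,x_0),\quad l=n,n+1.$$

Hence $u_n=S^ng_n$ and $Su_n=S^{n+1}g_n$ both converge to $\bar x$. Therefore $\bar x\in\widehat{\mathrm{Fix}}(S)=\mathrm{Fix}(S)$.

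Finally, subtracting (10) with $v=x_{n+1}$ from (8) gives

$$(\sigma_i-\rho_i)\|a_{n,i}\|^2+h_{n,i}^2\big(\|a_{n,i}\|^2+\|y_{n,i}-g_n\|^2\big)\le\|a_{n,i}\|\,\|g_n-x_{n+1}\|.\tag{19}$$

Suppose $\bar x\notin\mathrm{VI}(C,A_i)$. By Lemma 3.2, $\liminf_nh_{n,i}>0$. Then (19) forces $a_{n,i}\to0$ and $y_{n,i}\to\bar x$, which contradicts Lemma 2.1. Thus $\bar x\in\Omega$. □

**Corollary 3.1.** *Assume (C1) and (C2). Let $A_1,A_2$ be continuous and pseudomonotone on $C$, and let $\Omega\ne\emptyset$. With $\rho_i=\sigma_i=0$, Algorithm 3.1 converges in norm to a minimizer of $D(\cdot,x_0)$ over $\Omega$.*

*Proof.* Case (a) applies, and $\Omega\subset\Omega_\rho$ by pseudomonotonicity. □

This corollary covers every problem in [8, Theorem 3.1]. It does not assume weak continuity of $J_E^p$, weak lower semicontinuity of $\|A_i(\cdot)\|$, uniform continuity, summability of $\{\theta_n\}$, boundedness of the iterates, or asymptotic regularity. These gains come mainly from retaining the cuts, as in [4, 18].

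**Corollary 3.2.** *In Theorem 3.1, suppose $\sigma_i>\rho_i$, and let $z\in\Omega_\rho$. Then*

$$\sum_{n=1}^\infty\|a_{n,i}\|^p\le\frac{2(1+\alpha)^pD(z,x_0)}{\tau(\sigma_i-\rho_i)^p}.$$

*If $A_i$ is also Lipschitz on bounded sets, then for $\varepsilon\in(0,1)$ a pair with $a\in A_iy+N_C(y)$ and $\|a\|\le\varepsilon$ is computed within $O(\varepsilon^{-p-4})$ evaluations of $A_i$.*

*Proof.* By (19),

$$(\sigma_i-\rho_i)\|a_{n,i}\|\le\|x_{n+1}-x_n\|+\alpha\|x_n-x_{n-1}\|.$$

The first assertion follows from (17), (18) and Minkowski's inequality. Thus a suitable pair appears within $O(\varepsilon^{-p})$ iterations. Apply Lemma 3.1 with $Y=\{g_n\}$ and $e(h)=Mh$. Until such a pair appears, every failed trial has $h>\varepsilon^2/M$. Each search therefore uses $O(\varepsilon^{-4})$ evaluations up to that moment. □

The implied constant involves only the parameters and bounds in these proofs, and not the dimension. We do not claim that the exponent is optimal.

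We turn to the optimality of $1/4$ and $1/2$. Below, $\mathbb R^m$ is paired with itself by the dot product, $|\cdot|$ is the Euclidean norm, and $\oplus_2$ denotes the $\ell^2$-sum.

**Lemma 3.3.** *Let $\kappa>1/4$. There are a space $F=\ell_r^m$ with $1<r\le2$, a skew-symmetric linear map $T:F\to F^*$ with $\|T\|<\kappa$, and a periodic curve $\gamma:\mathbb R\to F$ with Lipschitz derivative, such that*

$$4\langle T\gamma(s),\gamma'(s)\rangle>\|\gamma(s)+\gamma'(s)\|^2,\quad\forall s\in\mathbb R.\tag{20}$$

*If $\kappa>1/2$, one can take $r=2$.*

*Proof.* If $\kappa>1/2$, take the Euclidean plane and $\gamma(s)=(\cos s,\sin s)$. Let $T(u,v)=\kappa'(-v,u)$, where $1/2<\kappa'<\kappa$. Then (20) reads $4\kappa'>2$.

In general, fix $\kappa'\in(1/4,\kappa)$. Let $l$ be a large integer, $m=2l+1$ and $\beta=l^{-1/2}$. Index the unit vectors $e_j$ modulo $m$. Define the skew-symmetric map $T_0$ by

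$$\langle T_0e_i,e_j\rangle=1\quad\text{if }j-i\in\{1,\dots,l\}\pmod m.$$

Then $|\langle T_0u,v\rangle|\le\|u\|_1\|v\|_1$. Let $d$ be the piecewise affine curve with nodes $d(j\beta)=e_j$, $j\in\mathbb Z$, and put

$$\gamma(s)=\int_0^\infty e^{-t}d(s-t)\,dt.$$

Thus $\gamma+\gamma'=d$ and $\|d\|_1=1$.

Let $s\in[j\beta,(j+1)\beta]$ and $t\in[2\beta,(l-1)\beta]$. Then $d(s)$ is a convex combination of $e_j,e_{j+1}$, and $d(s-t)$ is a convex combination of $e_{j-l+1},\dots,e_{j-1}$. Hence $\langle T_0d(s-t),d(s)\rangle=1$. For other $t$ this pairing is at least $-1$. Therefore

$$\langle T_0\gamma,\gamma'\rangle=\langle T_0\gamma,d\rangle\ge2\big(e^{-2\beta}-e^{-(l-1)\beta}\big)-1.$$

Fix $l$ so large that the right side exceeds $1/(4\kappa')$, and put $T=\kappa'T_0$. Since $\|d\|_r\le1$, (20) holds in every $\ell_r^m$. Finally, $\|T\|\le\kappa'm^{2-2/r}<\kappa$ for $r$ close to $1$. □

**Lemma 3.4.** *Let $F,T$ be as in Lemma 3.3 and $X=F\oplus_2\mathbb R$. There are $\eta>0$ and a function $\phi:X\to\mathbb R$, bounded below and with locally Lipschitz gradient, such that $\nabla\phi(0)=0$ and the operators*

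$$B_s(y,t)=\nabla\phi(y,t)-(Ty,s),\quad s\ge0,$$

*satisfy*

$$\|B_sv\|^2+\langle B_sv,v\rangle\ge\eta\|v\|^2,\quad\forall v\in X,\ s\ge0.\tag{21}$$

*Proof.* The function $\phi$ will have a steep valley along a spiral. By (20) and periodicity, there is $W\ge1$ such that

$$\min_{\mathbb R}\Big\{4\langle T\gamma,\gamma'\rangle-\big\|(1+W^{-1})\gamma+\gamma'\big\|^2-4W^{-2}\Big\}>0.\tag{22}$$

Using a smooth cutoff, choose $G:\mathbb R\to F$ with $G(t)=0$ for $t\le1$ and $G(t)=Wt\,\gamma(W\log t)$ for $t\ge2$. Then $G'$ is bounded and locally Lipschitz, and $\|G(t)\|$ is at most a constant times $|t|$.

Let $\psi\ge0$ be Lipschitz, with $\psi(t)=K|t|$ for $t\le2$ and $\psi(t)=0$ for $t\ge3$. Put

$$\phi(y,t)=\frac M2|y-G(t)|^2-\int_0^t\psi.$$

The positive constants $K$ and $M$ are chosen below, in this order. For any choice, $\phi$ is bounded below, $\nabla\phi$ is locally Lipschitz, and $\nabla\phi(0)=0$.

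Let $v=(y,t)$ and $q=\frac{|t|}W(G'(t),1)$. The first term of $\phi$ has zero derivative in the direction $(G'(t),1)$. Hence

$$-\langle B_sv,q\rangle=\frac{|t|}W\big(\langle Ty,G'(t)\rangle+\psi(t)+s\big).$$

Since $\|a\|^2+\langle a,v+q\rangle\ge-\frac14\|v+q\|^2$ for every $a\in X^*$, the left side of (21) is at least

$$Q(y,t):=\frac{|t|}W\big(\langle Ty,G'(t)\rangle+\psi(t)\big)-\frac14\|v+q\|^2.$$

This function depends on neither $M$ nor $s$. For $t\ge2$, evaluating $\gamma$ and $\gamma'$ at $W\log t$, we obtain

$$Q(G(t),t)\ge\frac{W^2t^2}4\Big(4\langle T\gamma,\gamma'\rangle-\big\|(1+W^{-1})\gamma+\gamma'\big\|^2-\frac{(1+W^{-1})^2}{W^2}\Big).$$

For $t\le2$ we have $Q(G(t),t)\ge(K/W-c_0)t^2$, with $c_0$ independent of $K$. Fix $K>Wc_0$. By (22), there is $\eta_1>0$ with $Q(G(t),t)\ge2\eta_1t^2$ for all $t$.

Because $G'$ is bounded, there is $c_1$ such that

$$|Q(y,t)-Q(G(t),t)|\le c_1|t|\,\|y-G(t)\|\quad\text{whenever }\|y-G(t)\|\le|t|.$$

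So there is $\zeta\in(0,1)$ such that $Q(y,t)\ge\eta_1t^2$ whenever $\|y-G(t)\|\le\zeta|t|$. In this region $\|v\|$ is at most a constant times $|t|$, so (21) holds there with some $\eta\in(0,2]$.

In the remaining region, $\|v\|\le c_2\|y-G(t)\|$ with $c_2$ independent of $M$. The $F^*$-component of $B_sv$ is $M(y-G(t))-Ty$. As $F$ is finite-dimensional, we can fix $M$ so large that $\|B_sv\|\ge2\|v\|$ throughout this region. The left side of (21) is then at least $2\|v\|^2$. □

By a *deterministic method* we mean any rule generating points $z_1,z_2,\dots$ of $E$, each determined by the values of $A$ at the preceding points. Both the evaluation points and the outputs are included in this sequence.

**Theorem 3.2.** *Let $\rho,\kappa>0$ and $\rho\kappa>1/4$. There are $\varepsilon_0>0$ and a finite-dimensional space $X$, Euclidean if $\rho\kappa>1/2$, with the following properties.*

*For every Hilbert space $H$, the space $E=X\oplus_2H$ is $2$-uniformly convex and uniformly smooth, and its duality mapping $J$ is weakly sequentially continuous. There are operators $A_w:E\to E^*$, $w\in H$, which are $\kappa$-nearly potential and Lipschitz on bounded sets, with constants independent of $H$ and $w$, and which satisfy*

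$$\mathrm{VI}(E,A_w)=\{(0,w)\}\subset M_\rho(E,A_w).$$

*For every deterministic method the following hold.*

*(i) If $H$ is nonseparable, there is a unit vector $w$ such that the sequence generated for $A_w$ does not have the solution as a weak cluster point.*

*(ii) If $\dim H=n$, there is $w$ with $\|w\|\le4$ such that $\|A_wz_k\|\ge\varepsilon_0$ for all $k<2^n$.*

*Proof.* It suffices to treat $\rho=1$. Indeed, we may construct the operators for the pair $(1,\rho\kappa)$ and then divide them by $\rho$.

Take $X,T,\phi,B_s$ from Lemmas 3.3 and 3.4. The space $\ell_r^m$ is $2$-uniformly convex and uniformly smooth for $1<r\le2$ (see [3]). Both properties pass to its $\ell^2$-sum with a Hilbert space. The duality mapping of the sum acts continuously on the finite-dimensional summand and as the identity on the Hilbert summand. Hence it is weakly sequentially continuous.

Put $\delta=\kappa-\|T\|>0$ and define

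$$A_w(v,u)=(B_{s_w(u)}v,0),\qquad s_w(u)=\delta\min\{1,\|u-w\|\}.$$

This operator is the gradient of $(v,u)\mapsto\phi(v)$ plus a $\kappa$-Lipschitz map whose value at the origin has norm at most $\delta$. So it is Lipschitz on bounded sets and, by Lemma 2.2, $\kappa$-nearly potential, with uniform constants.

By (21), $(0,w)\in M_1(E,A_w)$, and $A_w(v,u)=0$ forces $v=0$. Since $B_s0=(0,-s)$, the only zero of $A_w$ is $(0,w)$.

We also have $\varepsilon_0:=\inf_v\|B_\delta v\|>0$. Indeed, if $B_\delta v_k\to0$, then (21) gives $v_k\to0$, which contradicts $B_\delta0\ne0$.

We finish with a resisting oracle argument, as in [14]. Answer every query $(v,u)$ by $(B_\delta v,0)$, and let $z_k=(v_k,u_k)$ be the points generated. These answers agree with $A_w$ as long as $\|u_k-w\|\ge1$.

For (i), choose a unit vector $w$ orthogonal to all the $u_k$. Then $\{z_k\}$ is the sequence generated for $A_w$. Since $\langle u_k,w\rangle=0$ for all $k$, it does not cluster weakly at $(0,w)$.

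For (ii), take a maximal subset of the ball of radius $4$ in $H$ whose points are at mutual distance at least $2$. The balls of radius $2$ around these points cover that ball, so by comparison of volumes there are at least $2^n$ points. Each $u_k$ is at distance less than $1$ from at most one of them. Hence one of them, say $w$, satisfies $\|u_k-w\|\ge1$ for all $k<2^n$. For these $k$ we have $\|A_wz_k\|=\|B_\delta v_k\|\ge\varepsilon_0$. □

The problems in Theorem 3.2 are instances of our common problem, with $C=E$, $A_1=A_2=A_w$ and every $S_j$ equal to the identity. Thus no change of algorithm within this class of methods can increase the constants in (C3)(b).

## 4. Conclusion

We have extended the convergence theorem of [8] from pseudomonotone operators to operators with a weak Minty point, and obtained norm convergence with a modified algorithm. For nearly potential operators that are uniformly continuous on bounded sets, the admissible range is $\rho\kappa<1/4$ in smooth $p$-uniformly convex spaces and $\rho\kappa<1/2$ in Hilbert spaces. Each constant is optimal over its class of spaces. We have not settled the cases of equality, the best constant for a particular non-Hilbert space such as $\ell^p$, or the best constant when $C$ is required to be bounded.
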